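\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cbcut}{\textsc{CBcut}}
\newcommand{\maxcut}{\textsc{MaxCut}}
\newcommand{\nes}{\textsc{No-Even-Split}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

\title{A One-Case Hardness Proof for Cardinality-Based\\ Minimum $s$-$t$ Cuts in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cardinality-based minimum $s$-$t$ cut problem charges $w_i \geq 0$ for each hyperedge that has $i$ nodes on its smaller side of the cut. Adriaens, Bengali, Kumpulainen, Tatti and Veldt proved that, for a fixed hyperedge size and fixed penalties with $w_1 > 0$, the problem is solvable in polynomial time if the penalties are submodular and is NP-hard otherwise. Their direct proof uses a description of the submodular penalties by linear inequalities, and has a separate reduction for each of two types of violation. We give a shorter proof with a single reduction, which starts from the definition of submodularity: any two sets that violate it specify a gadget for \maxcut{}. The proof covers unweighted hypergraphs without repeated hyperedges, and it allows penalties other than $w_1$ to be zero. The same construction yields both of their APX-hardness bounds and, with one more hyperedge per gadget, the NP-hardness of \nes{}.
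\end{abstract}

\section{Introduction}
\label{sec:intro}

A bipartition of the nodes of a graph either cuts an edge or leaves it intact. In a hypergraph there are more possibilities, since a hyperedge may lose a single node or be divided down the middle. The classical hypergraph cut function charges the same amount for all of these outcomes, and its minimum $s$-$t$ cut can be found by a maximum flow computation~\citep{lawler1973}. More recent models attach to each hyperedge a \emph{splitting function}, which prices the outcomes separately~\citep{li2017,veldt2022}. A splitting function is \emph{cardinality-based} if the price is determined by the number of nodes on each side.

\citet{veldt2022} showed that cardinality-based $s$-$t$ cuts can be modeled by graph cuts exactly when the splitting function is submodular, and they proved NP-hardness for part of the remaining range. They also observed that the problem is trivial when separating one node from a hyperedge is free. The other cases appeared as an open problem in the collection of \citet{aksoy2023}, and \citet{adriaens2024} proved that all of them are NP-hard.

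We know of two proofs of this dichotomy, both presented by \citet{adriaens2024}. The first reduces from \maxcut{}. It relies on a characterization of the submodular penalties by concavity and monotonicity inequalities, and it builds and analyzes a different hypergraph for each kind of failure. The second, also given by \citet{bengali2024}, translates the problem into a Valued Constraint Satisfaction Problem (VCSP). The hardness then comes from the classification of Boolean VCSPs by \citet{cohen2004}.

\paragraph{The present work: one reduction for every violation}
We prove the dichotomy, for every fixed hyperedge size and all fixed nonnegative penalties with $w_1>0$, by a single reduction. Two sets $A$ and $B$ that violate the submodular inequality divide a hyperedge into four regions. We assign these regions to the source, the two ends of a graph edge, and the sink, and then add a second hyperedge with the source and sink exchanged. The pair costs one side of the violated inequality if the edge is cut, and the other side if it is not. The argument needs no characterization of the submodular penalties, no distinction between kinds of violation, and no classification theorem. The only outside fact in the hardness proof is that \maxcut{} is NP-hard.

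The theorem is not new, and the proof has two sources. From \citet{adriaens2024} we take the use of complete hypergraphs to keep nodes together, and the exchange of source and sink, which occurs in the first of their two cases. \citet{bengali2024} found a similar pair of hyperedges for the $4$-uniform problem. Substituting two variables and two constants into a violated inequality is a standard step in the study of Boolean VCSPs~\citep{cohen2004,cohen2006}. In that literature the resulting binary cost is typically balanced by adding suitably weighted unary costs; see, for example, \citet{thapper2016}. Our contribution is to notice that, because splitting functions are symmetric, exchanging the terminals balances \emph{every} such substitution exactly. This removes both the case analysis of the direct proof and the weighting step of the VCSP approach.

Section~\ref{sec:nphard} contains the whole proof. Section~\ref{sec:further} draws three short consequences from it, on approximation, on infinite penalties, and on splitting functions that are not cardinality-based.

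\section{Technical Preliminaries}
\label{sec:prelims}

We first define the problem and then state the known results that we use.

\subsection{Cardinality-based minimum $s$-$t$ cuts}

Fix an integer $r \geq 2$, and write $[r] = \{1,\ldots,r\}$ and $q = \lfloor r/2 \rfloor$. Fix also a vector $\vw = (w_1,\ldots,w_q)$ of nonnegative penalties, which are finite except in Section~\ref{sec:infinite}, and put $w_0 = 0$. The corresponding splitting function is
\[
 w(Z) = w_{\min\{|Z|,\, r-|Z|\}} \qquad \text{for } Z \subseteq [r].
\]
It is \emph{symmetric}, meaning that $w(Z) = w([r]\setminus Z)$. It is \emph{submodular} if
\begin{equation}
 \label{eq:submodular}
 w(A) + w(B) \geq w(A\cap B) + w(A \cup B) \qquad \text{for all } A,B \subseteq [r].
\end{equation}

\paragraph{The $\cbcut(r,\vw)$ problem}
An instance is an $r$-uniform hypergraph $\HH = (\V,\E)$ with two distinct terminals $s,t \in \V$. Hyperedges are unweighted, each has $r$ distinct nodes, and none is repeated. List the nodes of each hyperedge $e$ in an arbitrary order $e_1,\ldots,e_r$, and call the indices \emph{positions}. The task is to
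\begin{equation}
 \label{eq:cbcut}
 \text{minimize} \quad \cut(S) = \sum_{e \in \E} w\bigl(\{ j : e_j \in S\}\bigr)
 \quad \text{over } S \subseteq \V \text{ with } s \in S,\ t \notin S.
\end{equation}
By symmetry, we may compute the cost of a hyperedge from its positions inside $S$ or from its positions outside $S$, whichever is more convenient.

If $w_1 = 0$, then $S = \{s\}$ has cost zero. Otherwise we rescale so that $w_1 = 1$. For algorithmic statements we assume that the penalties are rational, or that arithmetic on them is exact. The hardness proofs apply to arbitrary real penalties.

\subsection{Prior tractability and hardness results}

A submodular function on the subsets of a finite set can be minimized in polynomial time, given an oracle for its values~\citep{grotschel1981,schrijver2000}. This is the usual explanation for the tractable half of the dichotomy. Appendix~\ref{app:flow} shows that a maximum flow algorithm is enough.

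In \maxcut{} we are given an unweighted graph $G = (V,E)$, and we seek a set $X \subseteq V$ that maximizes the number $k(X)$ of edges with exactly one end in $X$. This problem is NP-hard~\citep{garey1976}.

\section{NP-hardness for Non-submodular Penalties}
\label{sec:nphard}

The following is the main theorem of \citet[Theorem~3]{adriaens2024}.

\begin{theorem}
 \label{thm:main}
 Fix $r$ and $\vw$ with $w_1 = 1$. If $w$ is submodular, then $\cbcut(r,\vw)$ is solvable in polynomial time, and otherwise it is NP-hard. Thus, unless $\mathrm{P} = \mathrm{NP}$, the problem is tractable if and only if $w$ is submodular.
\end{theorem}

\subsection{A single reduction from \maxcut{}}
\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w$ is submodular, then $Y \mapsto \cut(Y \cup \{s\})$ is a sum of submodular functions of $Y \subseteq \V \setminus \{s,t\}$, so it can be minimized in polynomial time. Otherwise there are sets $A,B \subseteq [r]$ with
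\begin{equation}
 \label{eq:violation}
 a := w(A) + w(B) \;<\; w(A\cap B) + w(A \cup B) =: b.
\end{equation}
Let $G = (V,E)$ be a graph with $m \geq 1$ edges, and put $N = (\lfloor b \rfloor + 1)m$.

\textbf{The hypergraph.}
For each $v \in V \cup \{s,t\}$, create a \emph{block} $K_v$ of $2rN$ nodes and make every $r$-subset of it a hyperedge. Choose the source in $K_s$ and the sink in $K_t$. For each edge $xy \in E$, add two hyperedges whose positions are filled with nodes from the following blocks.
\begin{center}
\begin{tabular}{lcccc}
 \toprule
 positions in & $A \cap B$ & $A \setminus B$ & $B \setminus A$ & $[r] \setminus (A \cup B)$ \\
 \midrule
 $e_{xy}$  & $K_s$ & $K_x$ & $K_y$ & $K_t$ \\
 $e'_{xy}$ & $K_t$ & $K_x$ & $K_y$ & $K_s$ \\
 \bottomrule
\end{tabular}
\end{center}
There are $2mr \leq 2rN$ positions in all, so we can fill them without using any node twice. These hyperedges meet both $K_x$ and $K_y$, since $a \neq b$ rules out $A \subseteq B$ and $B \subseteq A$. Hence no hyperedge is repeated. As $r$ and $b$ are constants, the construction takes polynomial time.

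\textbf{Cuts that split a block.}
Such a cut has at least $rN$ nodes of the block on one side and some node $u$ of the block on the other. Form $N$ disjoint groups of $r-1$ nodes from the former. Each group together with $u$ is a hyperedge of cost $w_1 = 1$, so the cut costs at least $N > bm$.

\textbf{Cuts that split no block.}
These are the sets $S = K_s \cup \bigcup_{v \in X} K_v$ with $X \subseteq V$. Hyperedges inside blocks cost nothing, and the pair for an edge $xy$ is charged as follows.
\begin{center}
\begin{tabular}{lcccc}
 \toprule
 $X \cap \{x,y\}$ & $\emptyset$ & $\{x\}$ & $\{y\}$ & $\{x,y\}$ \\
 \midrule
 positions of $e_{xy}$ inside $S$   & $A \cap B$ & $A$ & $B$ & $A \cup B$ \\
 positions of $e'_{xy}$ outside $S$ & $A \cup B$ & $B$ & $A$ & $A \cap B$ \\
 cost of the pair & $b$ & $a$ & $a$ & $b$ \\
 \bottomrule
\end{tabular}
\end{center}
Summing over the edges gives
\begin{equation}
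 \label{eq:cost}
 \cut(S) = bm - (b-a)\,k(X) \leq bm.
\end{equation}
A minimum $s$-$t$ cut therefore splits no block, and since $b > a$, its set $X$ is a maximum cut of $G$.
\end{proof}

\subsection{Relation to the earlier reductions}
\label{sec:relation}

The two gadgets of \citet{adriaens2024} correspond to two choices of $A$ and $B$. For $1 \leq i \leq q-1$, the sizes of the four regions are as follows, in the order of the first table.
\begin{center}
\begin{tabular}{lccc}
 \toprule
 violation & sizes of the regions & $a$ & $b$ \\
 \midrule
 $w_{i-1} + w_{i+1} > 2w_i$ & $(i-1,\ 1,\ 1,\ r-i-1)$ & $2w_i$ & $w_{i-1}+w_{i+1}$ \\
 $w_i > w_{i+1}$ & $(i,\ r-2i-1,\ 1,\ i)$ & $2w_{i+1}$ & $2w_i$ \\
 \bottomrule
\end{tabular}
\end{center}
In the second row the source and sink regions have equal size. The two hyperedges of a pair then always have equal cost, which explains why their second gadget has only one hyperedge. The earlier proof needs to know that every non-submodular vector falls under one of these rows. The proof above does not, since it never looks at the sizes of $A$ and $B$.

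\section{Further Hardness Results}
\label{sec:further}

We now reuse the construction for three related statements. None of them is needed for Theorem~\ref{thm:main}.

\subsection{APX-hardness}

For every constant $\gamma > 16/17$, it is NP-hard to find a cut of a graph with at least $\gamma$ times the maximum number of edges~\citep{hastad2001,trevisan2000}. We may allow parallel edges here, as they make no difference to our construction.

\begin{corollary}
 \label{cor:apx}
 Let $w_1 = 1$, and let $a<b$ be as in \eqref{eq:violation}. It is NP-hard to approximate $\cbcut(r,\vw)$ within any constant factor $\beta$ with
 \[
  1 \leq \beta < 1 + \frac{b-a}{17(a+b)}.
 \]
\end{corollary}

\begin{proof}
Run a $\beta$-approximation algorithm on the hypergraph of Section~\ref{sec:reduction}. If its output splits a block, replace it by the cheaper cut $K_s$. We obtain a cut of $G$ with $k$ edges, say. Let $k^*$ be the maximum, and recall that $m \leq 2k^*$. By \eqref{eq:cost},
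\[
 (b-a)(k^* - k) \leq (\beta - 1)\bigl(bm - (b-a)k^*\bigr) \leq (\beta-1)(a+b)\,k^*.
\]
Hence $k \geq \gamma k^*$ for the constant $\gamma = 1 - (\beta-1)(a+b)/(b-a) > 16/17$.
\end{proof}

Substituting the two rows of the table in Section~\ref{sec:relation} gives exactly the two APX-hardness bounds of \citet[Section~5.1]{adriaens2024}.

\subsection{Infinite penalties}
\label{sec:infinite}

A penalty $w_i = \infty$ forbids the corresponding splits. \nes{} is the case $r = 4$ and $\vw = (1,\infty)$. \citet{adriaens2024} proved it NP-hard by a separate reduction from 3SAT. Their reduction also gives strong inapproximability, which we do not reprove. For NP-hardness alone, it is enough to subdivide the edges of $G$.

\begin{corollary}
 \label{cor:infinite}
 If $w_1 = 1$ and some penalty is infinite, then $\cbcut(r,\vw)$ is NP-hard. In particular, \nes{} is NP-hard.
\end{corollary}

\begin{proof}
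Let $i \geq 2$ be least with $w_i = \infty$. Take $A = [i-1]$ and $B = \{i\}$, so that $a = w_{i-1}+1$ is finite and $b = \infty$. Put $N = (\lfloor a \rfloor + 2)m$ and create the blocks as before. For each edge $xy$, create one more block $K_z$. Add the pair $e_{xz}, e'_{xz}$, and add a third hyperedge with one node from $K_z$ and $r-1$ nodes from $K_y$. Since $3mr \leq 2rN$, no node has to be used twice.

A cut that splits a block again costs at least $N$. A cut that splits no block has finite cost exactly when each $K_z$ lies opposite to its $K_x$. In that case the three hyperedges for $xy$ cost $a$ if $K_x$ and $K_y$ are separated, and $a+1$ if they are not. Every $X \subseteq V$ thus determines one such cut, of cost $(a+1)m - k(X) < N$. So a minimum $s$-$t$ cut yields a maximum cut of $G$.
\end{proof}

The sets $A$ and $B$ in this proof violate \eqref{eq:submodular}. Theorem~\ref{thm:main} therefore remains true when infinite penalties are allowed.

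\subsection{General splitting functions}

Let $w \colon 2^{[r]} \to [0,\infty)$ be any fixed symmetric function with $w(\emptyset) = 0$. Problem \eqref{eq:cbcut} still makes sense if hyperedges are ordered $r$-tuples of distinct nodes, where different orderings of one set count as different hyperedges. The outcome is the one that the Boolean VCSP classification~\citep{cohen2004} leads us to expect.

\begin{corollary}
 \label{cor:general}
 For ordered hyperedges, problem \eqref{eq:cbcut} is solvable in polynomial time if $w$ is submodular or vanishes on all singletons. Otherwise it is NP-hard.
\end{corollary}

\begin{proof}
If $w$ vanishes on all singletons, then $S = \{s\}$ has cost zero. Otherwise rescale so that $w(\{j\}) = 1$ for some $j$. Repeat the proof of Theorem~\ref{thm:main}, with all ordered $r$-tuples of distinct nodes of a block as hyperedges. For a cut that splits a block, place the node $u$ in position $j$. The rest of that proof uses only symmetry and $w(\emptyset) = 0$.
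\end{proof}

\section{Conclusion}

For a fixed splitting function with $w_1 > 0$, any violation of the submodular inequality can be turned directly into a reduction from \maxcut{}. Symmetry makes the gadget exact, and the positive penalty $w_1$ keeps the blocks together. This gives one short proof of the dichotomy of \citet{adriaens2024}, together with their APX-hardness bounds and the NP-hardness of \nes{}. The factor in Corollary~\ref{cor:apx} never exceeds $18/17$, so the argument does not address their conjecture on the optimal approximation ratio for larger hyperedges.

\begin{thebibliography}{99}

\bibitem[Adriaens et~al.(2024)]{adriaens2024}
F.~Adriaens, V.~Bengali, I.~Kumpulainen, N.~Tatti, and N.~Veldt.
Improved hardness and approximations for cardinality-based minimum $s$-$t$ cuts problems in hypergraphs.
arXiv:2409.07201, first posted 2024. Numbering refers to the five-author version.

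\bibitem[Aksoy et~al.(2023)]{aksoy2023}
S.~G. Aksoy et~al.
Seven open problems in applied combinatorics.
arXiv:2303.11464, 2023.

\bibitem[Bengali and Veldt(2024)]{bengali2024}
V.~Bengali and N.~Veldt.
On the tractability and approximability of non-submodular cardinality-based $s$-$t$ cut problems in hypergraphs.
arXiv:2409.16195, 2024.

\bibitem[Cohen et~al.(2004)]{cohen2004}
D.~Cohen, M.~Cooper, and P.~Jeavons.
A complete characterization of complexity for Boolean constraint optimization problems.
In \emph{Principles and Practice of Constraint Programming (CP 2004)}, pages 212--226, 2004.

\bibitem[Cohen et~al.(2006)]{cohen2006}
D.~Cohen, M.~Cooper, P.~Jeavons, and A.~Krokhin.
The complexity of soft constraint satisfaction.
\emph{Artificial Intelligence}, 170(11):983--1016, 2006.

\bibitem[Garey et~al.(1976)]{garey1976}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
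\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem[Gr\"otschel et~al.(1981)]{grotschel1981}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
The ellipsoid method and its consequences in combinatorial optimization.
\emph{Combinatorica}, 1(2):169--197, 1981.

\bibitem[H{\aa}stad(2001)]{hastad2001}
J.~H{\aa}stad.
Some optimal inapproximability results.
\emph{Journal of the ACM}, 48(4):798--859, 2001.

\bibitem[Kohli et~al.(2009)]{kohli2009}
P.~Kohli, L.~Ladick\'y, and P.~H.~S. Torr.
Robust higher order potentials for enforcing label consistency.
\emph{International Journal of Computer Vision}, 82(3):302--324, 2009.

\bibitem[Lawler(1973)]{lawler1973}
E.~L. Lawler.
Cutsets and partitions of hypergraphs.
\emph{Networks}, 3(3):275--285, 1973.

\bibitem[Li and Milenkovic(2017)]{li2017}
P.~Li and O.~Milenkovic.
Inhomogeneous hypergraph clustering with applications.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

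\bibitem[Schrijver(2000)]{schrijver2000}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\emph{Journal of Combinatorial Theory, Series B}, 80(2):346--355, 2000.

\bibitem[Thapper and \v{Z}ivn\'y(2016)]{thapper2016}
J.~Thapper and S.~\v{Z}ivn\'y.
The complexity of finite-valued CSPs.
\emph{Journal of the ACM}, 63(4), Article 37, 2016. arXiv:1210.2987.

\bibitem[Trevisan et~al.(2000)]{trevisan2000}
L.~Trevisan, G.~B. Sorkin, M.~Sudan, and D.~P. Williamson.
Gadgets, approximation, and linear programming.
\emph{SIAM Journal on Computing}, 29(6):2074--2097, 2000.

\bibitem[Veldt et~al.(2022)]{veldt2022}
N.~Veldt, A.~R. Benson, and J.~Kleinberg.
Hypergraph cuts with general splitting functions.
\emph{SIAM Review}, 64(3):650--685, 2022.

\end{thebibliography}

\appendix

\section{The Submodular Case via Graph Cuts}
\label{app:flow}

For completeness, we prove the tractable half of Theorem~\ref{thm:main} without general submodular minimization. The construction is known; see \citet{kohli2009} and \citet{veldt2022}.

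Let $w$ be submodular and cardinality-based, and write $f(\ell)$ for its value on sets of size $\ell$. For $1 \leq j \leq r-1$, put
\[
 c_j = 2f(j) - f(j-1) - f(j+1).
\]
Applying \eqref{eq:submodular} to two sets of size $j$ that share $j-1$ elements shows that $c_j \geq 0$. We claim that
\begin{equation}
 \label{eq:decomposition}
 r f(\ell) = \sum_{j=1}^{r-1} c_j \min\{\ell(r-j),\ j(r-\ell)\} \qquad \text{for } 0 \leq \ell \leq r.
\end{equation}
Both sides vanish at $\ell = 0$ and $\ell = r$. The $j$th minimum has slope $r-j$ up to $\ell = j$ and slope $-j$ afterwards, so both sides have second difference $-rc_\ell$ at each $\ell$ with $0 < \ell < r$. Their difference is thus linear and zero at both ends, which proves the claim.

Build a directed graph on $\V$ together with a new node $z_{e,j}$ for each $e \in \E$ and $1 \leq j \leq r-1$. For each $v \in e$, add an arc $v \to z_{e,j}$ of capacity $c_j(r-j)$ and an arc $z_{e,j} \to v$ of capacity $c_j j$. Suppose that $S \subseteq \V$ contains $\ell$ nodes of $e$. The arcs at $z_{e,j}$ contribute $c_j \ell(r-j)$ to the directed cut if $z_{e,j}$ is on the sink side, and $c_j j(r-\ell)$ if it is on the source side. By \eqref{eq:decomposition}, the best placement of the new nodes gives total capacity $r \cdot \cut(S)$. A minimum directed $s$-$t$ cut, restricted to $\V$, therefore solves $\cbcut(r,\vw)$.

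\end{document}
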